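\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Tab}{\mathit{Tab}}
\newcommand{\Pcs}{\mathit{Pcs}}
\newcommand{\Hard}{\mathit{Hard}}
\newcommand{\rn}[1]{\langle #1\rangle}

\begin{document}

\title{Towards the exact square root without a correction step:\\ the size of the look-up table}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How large must a table of initial approximations be if a fixed number $n$ of Newton iterations, with no correction afterwards, is to return the correctly rounded square root of every input? We study this question for inputs in $(1,4]$, in fix-point arithmetic with step $1/M$ and ties rounded down, with each iteration arranged so that its result is rounded once. We prove that $M^{2/(2^n+1)+o(1)}$ entries always suffice, and that this exponent is optimal for almost all $M$. For almost all $M$ it remains optimal when the table may hold, for each interval of inputs, an arbitrary rational function with $2^n$ free coefficients. For binary and decimal $M$ we obtain the optimal exponent when $n=1$, and the lower exponent $2/(2^n+2)$ when $n\geq2$. For one iteration in binary arithmetic, a table with a constant power-of-two step needs $\Theta(M^{3/4})$ entries, against $\Theta(M^{2/3})$ for an unrestricted table. The main lower bound rests on a density theorem for modular square roots at an essentially optimal scale.
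\end{abstract}

\section{Introduction}
\subsection{Motivation}
The difficulty of correct rounding is often described in Kahan's words \cite{Kahan}:
\begin{quote}
\emph{No general way exists to predict how many extra digits will have to be carried to compute a transcendental expression and round it correctly to some preassigned number of digits.}
\end{quote}
For the square root the prediction is easy: twice the number of digits is needed in the worst case. But very few inputs come close to the worst case, and an algorithm with a look-up table can be tuned to them. So the number of digits does not tell us what correct rounding costs in memory.

Shilov, Anureev, Berdyshev, Kondratev and Promsky \cite{Shilov} verify an algorithm $fixSQR$ that reads an initial approximation from a table and makes $n$ Newton iterations in fix-point arithmetic. Their approach is platform-independent: the step of the arithmetic is $\delta=1/M$, where $M$ is an arbitrary integer. They close by asking for the best balance between table size, number of iterations and accuracy. We ask this question for the accuracy that the standards demand and that \cite{Shilov} calls \emph{exact}, namely an error below $\delta/2$:
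\begin{quote}
\emph{How many entries must the table have if the loop itself is to be exact?}
\end{quote}

Put $d=2^n$. By quadratic convergence, about $M^{1/d}$ entries give an error of at most $\delta$. One can then obtain the exact result by a separate test of the residual; such correction steps are excluded here. In precise arithmetic, about $M^{2/d}$ entries push the error below the worst-case threshold, which has order $\delta^2$. We show that the answer lies strictly between the two. For a slightly rearranged loop body, fixed $n$ and almost all $M$, the least exact table has
$$M^{2/(d+1)+o(1)}$$
entries. The exponents of $M$ for the first values of $n$ are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
\ $n$\ &\ error $\leq\delta$\ &\ exact, almost all $M$\ &\ exact, $M=2^w$ or $10^w$\ &\ error $O(\delta^2)$\ \\
\hline
1 & $1/2$ & $2/3$ & $2/3$ & $1$\\
2 & $1/4$ & $2/5$ & between $1/3$ and $2/5$ & $1/2$\\
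3 & $1/8$ & $2/9$ & between $1/5$ and $2/9$ & $1/4$\\
\hline
\end{tabular}
\end{center}
Our lower bounds also hold for all piecewise polynomials of degree below $d$, and for all piecewise rational functions with $d$ free coefficients per piece. Thus, for almost all $M$, Newton's method with one number per entry has the same exponent as the best of these schemes with $d$ numbers per entry.

\subsection{Literature survey}
Paper \cite{Shilov} bounds the error after $n$ iterations by $s/2^n+n\delta$, where $s$ is the step of the table. Optimal initial approximations are studied in \cite{Moursund,KornerupMuller}. There the aim is to minimise the maximal error, which does not depend on where the rounding boundaries lie.

The inputs whose roots are hard to round are the solutions of quadratic congruences. This observation underlies the tests of Kahan and Parks \cite{Parks}. Papers \cite{Cornea,Harrison} verify square root algorithms by an error bound that covers most inputs, together with a separate check of the remaining hard cases. Our Theorem~\ref{upper} applies their idea to the design of the table and is the easy half of the answer. Paper \cite{BHR} uses exponential sums to count moderately hard cases of general functions.

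Papers \cite{Schulte,RLibm} tune polynomial coefficients by computer, for particular formats, so that every result rounds correctly. We know of no earlier determination of the asymptotic number of pieces for degree above one. For degree one the exponent $2/3$ is the familiar exponent of convex lattice polygons \cite{Jarnik,BaranyLarman}, and we regard Theorem~\ref{lower}(a) as a variant of that classical fact.

The distribution of modular square roots is studied in \cite{DKSZ,SSZ,KSSZ}. For example, paper \cite{SSZ} bounds the discrepancy of the roots of the primes up to $R$, on average over prime moduli of size $M$, and the bound is non-trivial for $R\geq M^{1/2+\varepsilon}$. We need a statement of a different kind: $R$ is any positive power of $M$ below $M$, and the roots must meet most intervals of relative length about $1/R$. This is Proposition~\ref{dense}. Two of its ingredients are borrowed. One is the elimination of roots followed by averaging over the modulus, as in the energy bounds of \cite{KSSZ}. The other is Linnik's use of the large sieve (see \cite[Ch.~7]{IK}). For $M=\beta^w$ we use the $p$-adic Roth theorem \cite{Ridout,BG}.

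\subsection{Paper structure}
Section~\ref{What} defines the arithmetic, the algorithm $exSQR$ and its specification, and states the three theorems. Section~\ref{Verif} verifies the algorithm and constructs small exact tables. Section~\ref{Force} shows that densely spread hard cases force large tables, and Section~\ref{Where} proves that they are densely spread. Section~\ref{Step} treats tables with a constant step. Section~\ref{Concl} collects the assumptions and the open cases.

\section{What is an exact table?}\label{What}
\subsection{Fix-point arithmetic}
We use the fix-point type $T$ of \cite[Sect.~5.1]{Shilov}.
\begin{itemize}
\item The set of values $Val_T$ consists of the multiples of $\delta=1/M$ in a range containing $[0,6]$. We call the integer $M\geq3$ the \emph{platform}.
\item Addition, subtraction and comparisons are precise.
\item Division $\oslash$ rounds the quotient to the nearest value, \emph{with ties rounded down}.
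\end{itemize}
Some rule for ties has to be added, because the strict error bound $\delta/2$ of \cite{Shilov} cannot hold for $\delta\oslash2$.

An \emph{input} is a value $y=k/M$ with $M<k\leq4M$. A \emph{midpoint} is a number $z/(2M)$ with $z$ odd. The root of an input is never a midpoint, since $4kM$ is even.

\subsection{Algorithm and specification}
The loop body of $fixSQR$ is $X:=X\oslash2+Y\oslash(2\times X)$. It rounds twice and can lose a correct result. For $M=10$ and $Y=1.2$ it alternates between the correct value $1.1$ and the value $1.0$. (With ties rounded up, $Y=1.3$ gives a similar cycle.) We therefore first move $X$ up to an even multiple of $\delta$, so that halving is precise. This gives the algorithm $exSQR_n$:
\begin{center}
\begin{tabular}{l}
$X:=SUP(Y)$;\\
\textbf{repeat} $n$ \textbf{times}\quad $\{\ H:=X-X\oslash2$;\quad $X:=H+Y\oslash(4\times H)\ \}$.
\end{tabular}
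\end{center}
When $X/\delta$ is even, the two loop bodies coincide.

The \emph{table} $SUP$ is an arbitrary function from the inputs to $Val_T\cap[1,2]$. Its \emph{size} is the number of its distinct values, which we call \emph{entries}. The table is \emph{exact} if the following total correctness assertion holds:
\begin{equation}\label{spec}
[\,Y\in Val_T\ \&\ 1<Y\leq4\,]\quad exSQR_n\quad[\,|X-\sqrt Y|<\delta/2\,].
\end{equation}
We measure the cost of exactness in three ways.
\begin{description}
\item[Unrestricted tables.] $\Tab_n(M)$ is the least size of an exact table.
\item[Constant step.] A positive integer $L$ is \emph{admissible} if some exact table is constant on every \emph{cell} $\{k/M:(j-1)L<k\leq jL\}$. This is the addressing used in \cite{Shilov}, with step $L\delta$ and about $3M/L$ cells.
\item[Arbitrary approximants.] $\Pcs_d(M)$ is the least number of intervals (single points are allowed) in a partition of $(1,4]$ with the following property. Each interval has real polynomials $P,Q$, with $\deg P+\deg Q\leq d-1$ and $Q>0$ on the interval, such that $P(y)/Q(y)$ is at most $\delta/2$ away from the correctly rounded root of every input $y$ in the interval.
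\end{description}

Throughout, $n$ and $d$ are fixed and $M$ is large. Constants implied by $O$, $\ll$, $\gg$ depend only on the fixed parameters. We write $\|t\|$ for the distance from $t$ to $\mathbb Z$, and $\omega(M)$ for the number of primes dividing $M$. We use the divisor bound $\tau(m)=m^{o(1)}$ freely; it gives $4^{\omega(M)}=M^{o(1)}$. A set of platforms is \emph{sparse} if it has $O(x^{1-c})$ elements up to $x$, for some $c>0$.

\begin{theorem}\label{upper}
Let $n\geq1$ and $d\geq2$. On every platform,
$$\Tab_n(M)\ll4^{\omega(M)}M^{2/(2^n+1)}\qquad\mbox{and}\qquad\Pcs_d(M)\ll4^{\omega(M)}M^{2/(d+1)}.$$
\end{theorem}

\begin{theorem}\label{lower}
Let $d\geq2$ and $\varepsilon>0$. Let $S(M)$ denote either $\Pcs_d(M)$ or, when $d=2^n$, $\Tab_n(M)$.
\begin{enumerate}
\item[(a)] If $d=2$, then $S(M)\gg M^{2/3}$ on every platform.
\item[(b)] If $M=\beta^w$ with a fixed radix $\beta\geq2$, then $S(M)\geq M^{2/(d+2)-\varepsilon}$ for all large $w$.
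\item[(c)] $S(M)\geq M^{2/(d+1)-\varepsilon}$ for all $M$ outside a sparse set.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{uniform}
\begin{enumerate}
\item[(a)] Let $n=1$ and $M=2^w$ with $w$ large. Every $L\leq M^{1/4}/8$ is admissible, and no power of two $L\geq64M^{1/4}$ is admissible.
\item[(b)] Let $n\geq2$, $d=2^n$ and $\varepsilon>0$. For all $M$ outside a sparse set, every $L\leq M^{1-4/(2d+1)-\varepsilon}$ is admissible.
\end{enumerate}
\end{theorem}

\section{Pen-and-paper verification of $exSQR$\\ (\emph{more} never spoils an exact result)}\label{Verif}
\subsection{One iteration}
We measure values in units of $\delta$ and write $\rn t=\lceil t-\frac12\rceil$. For an input $k/M$ put
$$\rho=\sqrt{kM},\qquad z=z(k)=\mbox{the least odd integer above }2\rho,\qquad r=r(k)=z^2-4kM.$$
Then $M<\rho\leq2M$, $r\geq1$ and $r\equiv1\pmod4$. The correct result is $\rn\rho=(z-1)/2$. A small $r$ means that the root lies just below a midpoint.

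Let $\bar a$ be the least even integer $\geq a$. If $X=a\delta$, then $H=\bar a\delta/2$. So one iteration maps $a$ to $\rn{f(\bar a)}$, where
\begin{equation}\label{newton}
f(t)=\frac t2+\frac{\rho^2}{2t}=\rho+\frac{(t-\rho)^2}{2t}.
\end{equation}
The convex function $f$ maps $[M,3M]$ into $[\rho,5M/2]$. Hence $M\leq\bar a\leq3M$ throughout a run, and no overflow occurs.

\begin{lemma}\label{window}
One iteration from $a$ gives the correct result if and only if $|2\bar a-z|\leq\sqrt r$. In particular, further iterations preserve the correct result.
\end{lemma}
\begin{proof}
Since $f(\bar a)\geq\rho$, the result is correct if and only if $f(\bar a)\leq z/2$. This means $\bar a^2+\rho^2\leq\bar az$, that is, $(2\bar a-z)^2\leq r$. For $a=(z-1)/2$ we have $|2\bar a-z|=1$. \qed
\end{proof}

\subsection{Several iterations}
\begin{lemma}\label{reach}
Let $d=2^n$, and run $exSQR_n$ from the entry $a\delta$.
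\begin{enumerate}
\item[(a)] Suppose $0<\lambda\leq1$, $M\lambda^{d/2}\geq3$ and $|a-\rho|\leq\lambda M-1$. If $r\geq9M^2\lambda^d$, then the result is correct.
\item[(b)] If the result is correct, then $|a-\rho|\leq9M(r/M^2)^{1/d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_0=a,a_1,\dots$ be the iterates, and put $e_j=|\bar a_j-\rho|$. By (\ref{newton}),
\begin{equation}\label{errors}
\frac{e_j^2}{6M}-\frac12\ \leq\ e_{j+1}\ \leq\ \frac{e_j^2}{2M}+\frac32.
\end{equation}

(a) We have $M\lambda^{2^j}\geq3$ for $j\leq n-1$. So induction with the right inequality gives $e_j\leq M\lambda^{2^j}$ for these $j$. Therefore
$$|2\bar a_{n-1}-z|\leq2e_{n-1}+2\leq3M\lambda^{d/2}\leq\sqrt r,$$
and Lemma~\ref{window} applies.

(b) Put $\mu=(r/M^2)^{1/d}$. Since $r\geq1$, we have $M\mu^{2^j}\geq1$ for $j\leq n-1$. We show $e_j\leq8M\mu^{2^j}$ by downward induction. For $j=n-1$, Lemma~\ref{window} gives $e_{n-1}\leq\sqrt r/2+1\leq8\sqrt r$, as required. For $j<n-1$, the left inequality in (\ref{errors}) gives
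$$e_j^2\leq6M\big(8M\mu^{2^{j+1}}+\tfrac12\big)\leq51M^2\mu^{2^{j+1}}.$$
Finally, $|a-\rho|\leq e_0+1\leq9M\mu$. \qed
\end{proof}

\subsection{Small exact tables}
\begin{lemma}\label{count}
Let $1\leq R\leq M$. At most $8\cdot4^{\omega(M)}R$ inputs $k/M$ satisfy $|z^2-4kM|\leq R$ for some odd $z>0$.
\end{lemma}
\begin{proof}
Such a $z$ lies in $(2M,4M)$. Together with the odd number $r=z^2-4kM$ it determines $k$.

The congruence $z^2\equiv r$ has at most four solutions modulo a power of two. Modulo an odd prime power $p^e$ it has at most $2p^{\lfloor\min(e,v_p(r))/2\rfloor}$ solutions. So modulo $4M$ it has at most $4\cdot2^{\omega(M)}g$ solutions, where $g^2$ is the largest square dividing both $r$ and $M$. A given $g$ occurs for at most $2R/g^2$ values of $r$. It remains to note that $\sum_{g^2\mid M}1/g\leq\prod_{p\mid M}(1-1/p)^{-1}\leq2^{\omega(M)}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{upper}]
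Put $\lambda=M^{-2/(d+1)}$ and $R=9M^2\lambda^d=9/\lambda$. Call an input \emph{exceptional} if it is counted in Lemma~\ref{count}. There are $O(4^{\omega(M)}/\lambda)$ exceptional inputs.

For $\Tab_n$, let $d=2^n$. Take $O(1/\lambda)$ integers in $[M,2M]$ such that every $\rho$ is within $\lambda M-1$ of one of them. Since $M\lambda^{d/2}=M^{1/(d+1)}\geq3$, Lemma~\ref{reach}(a) shows that these entries serve all non-exceptional inputs. Each exceptional input gets its correct result as its entry, and Lemma~\ref{window} applies.

For $\Pcs_d$, cut $(1,4]$ into $O(1/\lambda)$ intervals of length at most $\lambda$. On each, use a Taylor polynomial of $\sqrt y$ of degree $d-1$; its error is at most $\lambda^d/8$. The root of a non-exceptional input lies at distance
$$\frac{|z^2-4kM|}{2M(z+2\rho)}>\frac R{18M^2}=\frac{\lambda^d}2$$
from the nearest midpoint $z/(2M)$, so the polynomial rounds correctly there. Each exceptional input becomes a one-point interval with a constant polynomial, which adds at most two intervals. \qed
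\end{proof}

\section{Hard cases force large tables}\label{Force}
For a sign $\sigma=\pm1$ define the $1$-periodic set of midpoints
$$\Hard^\sigma(R)=\Big\{\frac z{2M}\ :\ z\mbox{ odd},\ z^2\equiv r\ (\mathrm{mod}\ 4M)\mbox{ for some $r$ with }0<\sigma r\leq R\Big\}.$$
Given $d$ and $h>0$, call a real number \emph{good} if it is within $h$ of $\Hard^\sigma(M^2h^d)$ for both signs. Call the platform \emph{$(d,h)$-dense} if $M^2h^d\leq M$ and the numbers in $[1,2]$ that are not good have measure at most $1/(2d+4)$.

A hard case bounds the error of an approximant from one side only. The next lemma shows that alternating one-sided bounds are enough.

\begin{lemma}\label{alternation}
For every $d\geq2$ there is $c>0$ with the following property. Let $0<\ell\leq c$ and $\eta\geq0$. Let $1\leq t_0<\dots<t_{d+1}\leq2$ have consecutive gaps in $[\ell/2,3\ell/2]$. Suppose that $\deg P+\deg Q\leq d-1$, and that for all $i$
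$$Q(t_i^2)>0,\qquad(-1)^i\Big(\frac{P(t_i^2)}{Q(t_i^2)}-t_i\Big)\leq\eta.$$
Then $\eta\geq c\ell^d$.
\end{lemma}
\begin{proof}
Scale $P$ and $Q$ by a positive factor so that their largest coefficient has absolute value $1$. Put $G(t)=P(t^2)-tQ(t^2)$.
\begin{enumerate}
\item The even and odd parts of $G$ cannot cancel, so $G$ is non-zero and has at most $d+1$ monomials. By Descartes' rule of signs it has no positive zero of multiplicity $d+1$. The normalised pairs $(P,Q)$ form a compact set. Hence $\max_{0\leq j\leq d}|G^{(j)}(t)|\gg1$, uniformly in $P$, $Q$ and $t\in[1,2]$.
\item The hypothesis gives $(-1)^iG(t_i)\leq\eta Q(t_i^2)\leq C\eta$, with $C$ depending only on $d$.
\item The divided difference $G[t_0,\dots,t_{d+1}]=\sum_iw_iG(t_i)$ is a value of $G^{(d+1)}/(d+1)!$ on $[1,2]$, so it is $O(1)$. The weights $w_i=\prod_{j\neq i}(t_i-t_j)^{-1}$ alternate in sign and have order $\ell^{-d-1}$. Thus $\sum_i|w_i|(-1)^iG(t_i)=O(1)$.
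\item Step 2 bounds every term of this sum from above, and hence also from below. So $|G(t_i)|\ll\eta+\ell^{d+1}$ for all $i$.
\item For $j\leq d$ it follows that $G^{(j)}(t_0)=j!\,G[t_0,\dots,t_j]+O(\ell)=O(\eta\ell^{-d}+\ell)$.
\end{enumerate}
Steps 1 and 5 give $1\ll\eta\ell^{-d}+\ell$, which proves the lemma. \qed
\end{proof}

\begin{proposition}\label{force}
If $M$ is large and $(d,h)$-dense, then $S(M)\gg1/h$, with $S$ as in Theorem~\ref{lower}.
\end{proposition}
\begin{proof}
Note that $h\leq M^{-1/d}$ is small. Let $t\in[1+3h,2-3h]$ be good and fix $\sigma$. Choose $t'=z/(2M)\in\Hard^\sigma(M^2h^d)$ within $h$ of $t$, with its residue $r$. The number $y=(z^2-r)/(4M^2)$ is a multiple of $\delta$, and
\begin{equation}\label{near}
0<\sigma(t'-\sqrt y)\leq h^d/4\leq\delta/4,\qquad|\sqrt y-t|\leq2h.
\end{equation}
So $y$ is an input, and $t'$ is the midpoint nearest to its root.

\emph{Tables.} Take $\sigma=+1$. Then $y=k/M$ has $r(k)=r\leq M^2h^d$. By Lemma~\ref{reach}(b), the entry used for $y$ is within $9h$ of $\sqrt y$, and so within $11h$ of $t$. Comparing measures gives $22h\cdot\Tab_n(M)\geq7/8-6h$.

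\emph{Arbitrary approximants.} The correctly rounded root of $y$ is $t'-\sigma\delta/2$. So the approximant used at $y$ satisfies $\sigma(P(y)/Q(y)-t')\leq0$, and by (\ref{near})
$$\sigma\big(P(y)/Q(y)-\sqrt y\big)\leq h^d.$$
Take $c$ from Lemma~\ref{alternation}, fix $\Lambda\geq8$ with $c\Lambda^d>1$, and put $\ell=\Lambda h$. By periodicity, the numbers $t\in[1,2]$ for which $t,t+\ell,\dots,t+(d+1)\ell$ are all good have measure at least $1/2$.

For such a $t$, the segment $[t-\ell,t+(d+2)\ell]$ contains the root of an endpoint of the partition. Otherwise we could choose inputs $t_i^2$ in a single interval of the partition, with $|t_i-t-i\ell|\leq2h$ and with signs $\sigma=(-1)^i$. Lemma~\ref{alternation} would then give $h^d\geq c\Lambda^dh^d$, which is false. Therefore $(\Pcs_d(M)+1)(d+3)\ell\geq1/2$. \qed
\end{proof}

\section{Where are the hard cases?}\label{Where}
We prove the three parts of Theorem~\ref{lower} by checking the hypothesis of Proposition~\ref{force}. We may assume that $\varepsilon$ is small in terms of $d$, and may lose a constant factor in $\varepsilon$. Parts (b) and (c) use the following evident property:
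\begin{equation}\label{mult}
\alpha\in\Hard^\sigma(R)\ \&\ m\mbox{ odd}\quad\Longrightarrow\quad m\alpha\in\Hard^\sigma(m^2R).
\end{equation}

\subsection{Every platform, $d=2$}
Put $K=M^{1/3}$. By Dirichlet's theorem, each $t\in[1,2]$ has a reduced fraction $j/q$ with $q\leq K$ and $|2t-j/q|\leq1/(qK)$. For fixed $q$, the condition $\|2qt\|\leq1/K$ defines a set of measure $2/K$. So $q>K/16$ outside a set of measure at most $1/8$.

For such a $t$, take an odd $z_0$ with $|z_0-2Mt|\leq1$, and put $z_i=z_0+2i$ for $0\leq i<q$. Then
$$\Big|\frac{z_i^2}{4M}-\frac{z_0^2}{4M}-\frac{ij}q\Big|\leq\frac1K+\frac KM+\frac{K^2}M\leq\frac3q.$$
The numbers $ij/q$ run through all multiples of $1/q$ modulo $1$. So, modulo $1$, some $z_i^2/(4M)$ lies in $[1/q,8/q]$, and another lies in $[-8/q,-1/q]$. The corresponding midpoints belong to $\Hard^{\pm1}(512M^{2/3})$ and are within $q/M\leq M^{-2/3}$ of $t$.

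Hence every large platform is $(2,23M^{-2/3})$-dense. This proves Theorem~\ref{lower}(a).

\subsection{Platforms with a fixed radix}
By part (a) we may assume $d\geq3$. We use Roth's theorem in the following form \cite{Ridout}, \cite[Theorem~6.2.3]{BG}.
\begin{quote}
\emph{Let $\Sigma$ be a finite set of places of $\mathbb Q$, let $\alpha_v\in\mathbb Q_v$ be algebraic for $v\in\Sigma$, and let $\varepsilon>0$. Only finitely many reduced fractions $a/b$ satisfy
$\prod_{v\in\Sigma}\min(1,|a/b-\alpha_v|_v)\leq\max(|a|,|b|)^{-2-\varepsilon}$.}
\end{quote}

Fix $\sigma$. Let $r_0=64\beta^2+1$ if $\sigma=+1$, and $r_0=1-8\beta$ otherwise. Then $r_0$ is not a square in $\mathbb Q$, but it is the square of a unit $\zeta_p\in\mathbb Z_p$ for every prime $p\mid2\beta$. Choose an integer $z_0$ with $|z_0-\zeta_p|_p\leq|4M|_p$ for all these $p$. Then $\alpha=z_0/(2M)$ belongs to $\Hard^\sigma(|r_0|)$.

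Put $K=M^{2/(d+2)}\leq M^{2/5}$. We claim that
\begin{equation}\label{dioph}
\|q\alpha\|\gg M^{-\varepsilon}/q\qquad(1\leq q\leq K).
\end{equation}
Choose $u\equiv qz_0\pmod{2M}$ with $|u|=2M\|q\alpha\|$. We have $u\neq0$ because $z_0$ is prime to $2M$. Write $q=ga$ and $u=gb$ with $g=\gcd(q,u)$, and put $N=\max(a,|b|)\leq M$. For $p\mid2\beta$,
$$\min(1,|a/b-\zeta_p^{-1}|_p)\leq|b-a\zeta_p|_p\leq|2M/g|_p.$$
(In the first inequality the two sides are equal if $p\nmid b$, and the right side is $1$ if $p\mid b$.)

Apply Roth's theorem with $\alpha_p=\zeta_p^{-1}$ for $p\mid2\beta$ and with $\alpha_\infty=0$. The product does not vanish at any non-zero fraction, so
$$\frac aN\cdot\frac g{2M}\gg N^{-2-\varepsilon}.$$
Thus $q\max(q,|u|)\gg M^{1-\varepsilon}$. Since $q^2\leq M^{4/5}$, this gives (\ref{dioph}).

Now take a reduced fraction $j/q$ with $q\leq K/2$ and $|2\alpha-j/q|\leq2/(qK)$. By (\ref{dioph}) applied to $2q$, we have $q\gg KM^{-\varepsilon}$. For $0\leq i<q$, the point $(2i+1)\alpha$ is within $1/q$ of $\alpha+ij/q$. So by (\ref{mult}) every real number is within $2/q$ of $\Hard^\sigma(|r_0|K^2)$.

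Put $h=M^{2\varepsilon}/K$. For large $w$ we have $h\geq2/q$, and $M^2h^d=M^{2d\varepsilon}K^2$ lies between $|r_0|K^2$ and $M$. The platform is therefore $(d,h)$-dense. This proves Theorem~\ref{lower}(b).

\subsection{Almost every platform}
The previous argument uses only the residues $m^2r_0$, and about $\sqrt R$ of them have size at most $R$. To reach the exponent of Theorem~\ref{upper} we need nearly $R$ residues.

\begin{proposition}\label{dense}
Let $0<\theta<1$ and $0<\varepsilon<\theta/5$. For all but $O(x^{1-\varepsilon/3})$ platforms $M\in(x,2x]$, and for both signs $\sigma$, the points of $[1,2]$ at distance more than $x^{-\theta+5\varepsilon}$ from $\Hard^\sigma(x^{\theta+10\varepsilon})$ have measure $O(x^{-\varepsilon})$.
\end{proposition}

By the count in Lemma~\ref{count}, this scale is optimal up to the terms in $\varepsilon$. The proof has three stages. We find many small quadratic residues, we show that their roots rarely come close together, and we spread the roots over the whole interval by small odd multipliers.

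\begin{lemma}\label{supply}
Put $R=x^\theta$. For all but $x^{1-\varepsilon/2+o(1)}$ platforms $M\in(x,2x]$, and for both signs, there is a set $\mathcal R$ of at least $Rx^{-\varepsilon-o(1)}$ integers with the following properties. Every $r\in\mathcal R$ is an odd square modulo $4M$ with $0<\sigma r\leq R$. The product of two distinct elements of $\mathcal R$ is never a perfect square.
\end{lemma}
\begin{proof}
Put $B=x^\varepsilon$. The units modulo $4M$ fall into at most $2^{\omega(M)+2}=x^{o(1)}$ classes modulo squares. One class therefore contains $(R/B)^{1/2}x^{-o(1)}$ primes up to $(R/B)^{1/2}$. The products $pp'$ of two distinct primes of this class form the required set for $\sigma=+1$.

For $\sigma=-1$ we take the numbers $-bpp'$. This needs one $b\in[1,B]$ such that $-b$ is the square of a unit modulo $4M$. By orthogonality, such a $b$ exists if
\begin{equation}\label{chars}
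\sum_\chi\chi(-1)\sum_{b\leq B}\chi(b)>0,
\end{equation}
where $\chi$ runs over the $x^{o(1)}$ real characters modulo $4M$. The principal character contributes $Bx^{-o(1)}$.

Put $s=\lceil2/\varepsilon\rceil$ and $\gamma=\varepsilon/(4s+4)$. Call a primitive character $\psi$ of conductor $q\in(1,8x]$ \emph{bad} if $|\sum_{b\leq B'}\psi(b)|>2Bx^{-\gamma}$ for some $B'\leq B$. If $\chi$ is induced by $\psi$, then M\"obius inversion gives
$$\sum_{b\leq B}\chi(b)=\sum_{e\mid2M}\mu(e)\psi(e)\sum_{b\leq B/e}\psi(b).$$
Suppose that no bad character has conductor dividing $4M$. Then the non-principal characters contribute at most $Bx^{-\gamma+o(1)}$ in absolute value, and (\ref{chars}) holds.

It remains to count the bad characters. The sum of a bad character has absolute value at least $Bx^{-\gamma}/2$ at one of the points $B'=iBx^{-\gamma}$, $1\leq i\leq x^\gamma$. The large sieve \cite[Theorem~7.13]{IK} gives
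$$\sum_{q\leq8x}\ \sum_{\psi\ \mathrm{primitive\ mod}\ q}\Big|\sum_{m\leq N}c_m\psi(m)\Big|^2\leq(N+64x^2)\sum_{m\leq N}|c_m|^2.$$
Apply it to $(\sum_{b\leq B'}\psi(b))^s$, for which $N=B^s\geq x^2$ and $|c_m|\leq x^{o(1)}$. The right side is at most $B^{2s}x^{o(1)}$. So there are at most $x^{(2s+1)\gamma+o(1)}$ bad characters.

A sum of $\psi$ over an interval is at most $q$ in absolute value, so a bad character has $q>Bx^{-\gamma}$. Its conductor therefore divides $4M$ for at most $8x^{1+\gamma-\varepsilon}$ platforms. In total we exclude at most $x^{1-\varepsilon+(2s+2)\gamma+o(1)}=x^{1-\varepsilon/2+o(1)}$ platforms. \qed
\end{proof}

Close pairs of roots are detected by a polynomial that does not depend on the platform:
$$F(u,r,r')=(u^2-r-r')^2-4rr'=\prod_{\pm,\pm}\big(u\pm\sqrt r\pm\sqrt{r'}\big).$$

\begin{lemma}\label{quartic}
Let $u,r,r'$ be integers.
\begin{enumerate}
\item[(a)] If $z^2\equiv r$, $z'^2\equiv r'$ and $z'-z\equiv u$ modulo $M$, then $M\mid F(u,r,r')$.
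\item[(b)] If $F(u,r,r')=0$, then $rr'$ is a perfect square. If moreover $r,r'>0$ and $u\neq0$, then $r=s^2$, $r'=s'^2$ and $u=s-s'$ for some integers $s,s'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), square the congruence $u^2-r-r'\equiv-2zz'$. The first claim of (b) is immediate. For the second, the product formula gives real $s,s'$ with the stated properties. Then $r'=u^2-2us+r$ shows that $s$ is rational, and hence an integer. \qed
\end{proof}

\begin{lemma}\label{spread}
Let $\alpha_1,\dots,\alpha_J$ be real numbers, and let $1\leq K\leq R/2$. Suppose that at most $EJ^2/R$ ordered pairs $(i,j)$, including those with $i=j$, satisfy $\|\alpha_i-\alpha_j\|\leq1/R$. Consider the points of $\mathbb R/\mathbb Z$ at distance at least $K/R$ from all $m\alpha_j$ with $m$ odd and $1\leq m\leq K$. For every fixed $\gamma\in(0,1)$, these points have measure $O(R^\gamma E/K)$.
\end{lemma}
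\begin{proof}
For $0<h\leq1/2$ let $\phi_h(t)=h^{-1}\max(0,1-\|t\|/h)$. Its Fourier coefficients are $\widehat\phi_h(0)=1$ and $\widehat\phi_h(\xi)=(\sin(\pi h\xi)/(\pi h\xi))^2$. Put $A(\nu)=J^{-1}\sum_je^{2\pi\mathrm i\nu\alpha_j}$. For every integer $\nu_0$,
$$\sum_{\xi\in\mathbb Z}\widehat\phi_{1/R}(\xi)|A(\nu_0+\xi)|^2=\frac1{J^2}\sum_{i,j}e^{2\pi\mathrm i\nu_0(\alpha_i-\alpha_j)}\phi_{1/R}(\alpha_i-\alpha_j)\leq E.$$
Since $\widehat\phi_{1/R}(\xi)\geq4/\pi^2$ for $|\xi|\leq R/2$, the sum of $|A(\nu)|^2$ over any interval of length $R$ is $O(E)$.

Now put $h=K/R$. Let $\Phi(t)$ be the average of $\phi_h(t-m\alpha_j)$ over all $j$ and all odd $m\in[1,K]$. There are at least $K/3$ such $m$. Parseval's identity, followed by the Cauchy--Schwarz inequality in $m$, gives
$$\int_0^1(\Phi-1)^2\,dt\leq\frac3K\sum_m\sum_{\xi\neq0}\widehat\phi_h(\xi)^2|A(m\xi)|^2.$$
A given $\nu\neq0$ has at most $\tau(|\nu|)$ representations $\nu=m\xi$, and each has $h|\xi|\geq|\nu|/R$. Summing over consecutive intervals of length $R$, we bound the integral by
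$$\frac3K\sum_{\nu\neq0}\tau(|\nu|)\min\big(1,(R/|\nu|)^4\big)|A(\nu)|^2\ll\frac{R^\gamma E}K.$$
On the set in question $\Phi=0$, so its measure is at most this integral. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{dense}]
Put $R=x^\theta$. Let $N(M)$ count the integer triples $(u,r,r')$ with $|r|,|r'|\leq R$ and $|u|\leq4x/R$ for which $F(u,r,r')$ is a non-zero multiple of $M$. There are $O(xR)$ triples in this box, and a non-zero value of $F$ has $x^{o(1)}$ divisors. Hence $\sum_MN(M)\leq Rx^{1+o(1)}$. So $N(M)\leq Rx^\varepsilon$ for all but $x^{1-\varepsilon+o(1)}$ platforms.

Take a platform that satisfies this bound and Lemma~\ref{supply}, and fix $\sigma$. For each of the $J$ elements $r\in\mathcal R$ choose a root $z_r$ modulo $4M$. Put $\alpha_r=z_r/(2M)\in\Hard^\sigma(R)$.

Suppose $r\neq r'$ and $\|\alpha_r-\alpha_{r'}\|\leq1/R$. Then $z_{r'}-z_r\equiv u\pmod{2M}$ with $|u|\leq4x/R$. By Lemma~\ref{quartic}, the triple $(u,r,r')$ is counted in $N(M)$. So there are at most $J+N(M)\leq2Rx^\varepsilon$ close ordered pairs.

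Since $J\geq Rx^{-\varepsilon-o(1)}$, Lemma~\ref{spread} applies with $E=x^{3\varepsilon+o(1)}$. Take $K=x^{5\varepsilon}$ and $\gamma=\varepsilon/2$. The uncovered set has measure $O(x^{-\varepsilon})$, and by (\ref{mult}) the points $m\alpha_r$ belong to $\Hard^\sigma(x^{\theta+10\varepsilon})$. \qed
\end{proof}

To prove Theorem~\ref{lower}(c), take $\theta=2/(d+1)$ and $h=x^{-\theta+5\varepsilon}$. Since $2-d\theta=\theta$, for $M\in(x,2x]$ and large $x$ we have
$$x^{\theta+10\varepsilon}\leq M^2h^d\leq4x^{\theta+5d\varepsilon}\leq M.$$
So every platform covered by Proposition~\ref{dense} is $(d,h)$-dense. Proposition~\ref{force} gives $S(M)\gg x^{\theta-5\varepsilon}$. Summing the numbers of exceptions over dyadic ranges shows that they form a sparse set. This completes the proof of Theorem~\ref{lower}.

\section{Tables with a constant step}\label{Step}
The table of \cite{Shilov} stores the rounded-up root of the right end of each cell. This choice is costly for exactness. The input $1+\delta$ has $r=1$, so by Lemma~\ref{reach}(b) its entry must be $1+O(M^{-2/d})$. If $L\mid M$, this forces $\gg M^{2/d}$ cells. Theorem~\ref{uniform} shows that the same addressing does better with tuned entries.

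For two inputs $k/M<k'/M$ in one cell we write $z,r$ and $z',r'$ for their data from Section~\ref{Verif}, and put $u=z'-z$. Their roots differ by at most $(L-1)/2$ units, so $u$ is even and $0\leq u\leq L+1$.

\subsection{One iteration on a binary platform}
Define the \emph{window} $W_k=\{v\in4\mathbb Z:|v-z(k)|\leq\sqrt{r(k)}\}$. By Lemma~\ref{window}, the entry $a\delta$ serves the input $k/M$ if and only if $2\bar a\in W_k$. Each window contains whichever of $z(k)\pm1$ is divisible by $4$, and this number lies in $[2M,4M]$.

\subsubsection{Small steps are admissible.}
Let $L\leq M^{1/4}/8$. The windows and the set $[2M,4M]\cap4\mathbb Z$ are intervals of $4\mathbb Z$. Pairwise intersecting intervals have a common point $v$, and then $a=v/2$ serves the whole cell. So it suffices to show that any two windows of a cell meet.

Suppose that $W_k$ and $W_{k'}$ are disjoint. Then $\sqrt r<u+1$ and $\sqrt{r'}<u+1$, which forces $u\geq2$. Hence
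$$|F(u,r,r')|<(4u)^4\leq(8L)^4\leq M.$$
By Lemma~\ref{quartic}, $F(u,r,r')=0$, and there is an integer $v=z+s=z'+s'$ with $s^2=r$ and $s'^2=r'$. Then $4kM=v(2z-v)$ and $4k'M=v(2z'-v)$. Subtracting gives $2M\mid uv$. Since $M$ is a power of two and $0<u<M/2$, we get $4\mid v$. So $v$ belongs to both windows, a contradiction.

All the entries obtained here are even multiples of $\delta$. This table is therefore exact for the original loop body of \cite{Shilov} as well.

\subsubsection{Large steps are not admissible.}
We construct two inputs in one cell with disjoint windows.
\begin{itemize}
\item Let $D$ be the power of two for which $\kappa=D^2/(4M)\in\{2,4\}$, and put $m=2M/D$.
\item Let $V$ be the least power of two with $V^2\geq2D$, and put $A=V+1$. Then $V\leq4M^{1/4}$.
\item Choose $b\in(m,2m)$ with $Ab\equiv1\pmod m$, and put $j=(Ab-1)/m$. Then $0<j<2A$.
\end{itemize}
Put $k_\pm=\kappa b^2\pm j$ and $z_\pm=Db\pm A$. Since $4Mj=2D(Ab-1)$,
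$$z_\pm^2-4Mk_\pm=A^2\pm2D.$$
For large $w$ both right sides lie in $(0,M)$, and the odd numbers $z_\pm$ lie in $(2M,4M)$. So $k_\pm/M$ are inputs with $z(k_\pm)=z_\pm$. Their windows are disjoint, because strict concavity gives
$$\sqrt{A^2+2D}+\sqrt{A^2-2D}<2A=z_+-z_-.$$

For large $w$ the number $16V$ divides both $m$ and $V^2$. Modulo $16V$ we then have $b\equiv1-V$ and $\kappa b^2\equiv\kappa(1-2V)$. Both numbers $\kappa(1-2V)\pm j$ lie in $(-16V,0)$. So the two inputs share a cell whenever $16V\mid L$. This covers all powers of two $L\geq64M^{1/4}$ and proves Theorem~\ref{uniform}(a).

\subsection{Two or more iterations on almost every platform}
We may assume that $\varepsilon$ is small. For $M\in(x,2x]$ put
$$\lambda=x^{-4/(2d+1)-\varepsilon},\qquad R=36x^2\lambda^d=36x^{2/(2d+1)-d\varepsilon}.$$
Then $L\leq\lambda M$ and $R\geq9M^2\lambda^d$. For large $x$ also $M\lambda^{d/2}\geq3$.

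There are $O(x^{1-(2d+1)\varepsilon})$ triples with $1\leq r,r'\leq R$ and $0\leq u\leq3\lambda x$. By the divisor bound, all but $O(x^{1-\varepsilon})$ platforms divide no non-zero value of $F$ on these triples. Fix such a platform.

Call an input \emph{hard} if $r(k)\leq R$. Call it \emph{stubborn} if $r(k)<9$ and $z(k)\equiv1\pmod4$. Consider two distinct hard inputs in one cell. They have $u\neq0$, since otherwise $|r-r'|\geq4M$. By Lemma~\ref{quartic} and the choice of $M$, they have $F(u,r,r')=0$. So $r$ and $r'$ are odd squares and $u\leq2\sqrt R$. The two inputs cannot both be stubborn: that would give $r=r'=1$ and $u=2$, whereas $4\mid u$.

In each cell select a stubborn input if there is one, otherwise a hard input if there is one, and otherwise any input. Store its correct result as the entry of the cell. There are three cases to check.
\begin{description}
\item[The selected input.] Its result is preserved by Lemma~\ref{window}.
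\item[An input that is not hard.] Its root is within $L/2\leq\lambda M-1$ units of the entry, so Lemma~\ref{reach}(a) applies.
\item[Another hard input.] It is not stubborn, and $|\bar a-\rho|\leq\sqrt R+2<\sqrt M$. By (\ref{newton}), the first iteration gives $a_1=(z\pm1)/2$. Then $|2\bar a_1-z|=1$, unless $a_1=(z+1)/2$ and $z\equiv1\pmod4$. In that case $|2\bar a_1-z|=3\leq\sqrt r$. By Lemma~\ref{window}, the second and all later iterates are correct.
\end{description}
This proves Theorem~\ref{uniform}(b).

\section{Conclusion}\label{Concl}
For almost all platforms, the least table that makes assertion (\ref{spec}) valid has $M^{2/(2^n+1)+o(1)}$ entries. A regular grid together with one entry for each hard case attains this exponent. On almost all platforms, no piecewise rational approximation with $2^n$ free coefficients per piece improves it. Since
$$\frac1{2^n}<\frac2{2^n+1}<\frac1{2^{n-1}},$$
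exactness costs slightly less memory than giving up one iteration at accuracy $\delta$.

The results depend on the following assumptions.
\begin{description}
\item[Arithmetic:] fix-point values with step $1/M$, precise addition, and division rounded to nearest with ties down. The bounds for $\Pcs_d$ do not depend on the rule for ties.
\item[Algorithm:] inputs in $(1,4]$, a fixed number of iterations or coefficients, and no correction step.
\item[Cost:] the number of entries or pieces. Only Theorem~\ref{uniform} restricts how an entry is addressed.
\end{description}

Two gaps remain. First, for $M=2^w$ and $d\geq3$ we have only placed the exponent between $2/(d+2)$ and $2/(d+1)$, and the lower bound is ineffective because it uses Roth's theorem. We expect $2/(d+1)$ to be correct. This would follow from a bound for close pairs of roots modulo $2^w$ like the one that Section~\ref{Where} obtains on average. Second, for a constant step and $n\geq2$, the exponent on almost all platforms lies between $2/(2^n+1)$ and $4/(2^{n+1}+1)$, and we have not determined it.

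\end{document}
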